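# 1-bit Compressed Sensing with a Threshold: Statistical Query Lower Bounds under Log-concave Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a $t$-sparse halfspace from measurements $\mathrm{sign}(w^*\cdot x_i-b^*)$, where the $x_i\in\mathbb R^d$ come from an unknown isotropic log-concave distribution. For $b^*=0$, Awasthi, Balcan, Haghtalab and Zhang (2016) efficiently achieve error $O(\nu)+\epsilon$ at noise rate $\nu$, and later work needs only $\tilde O(t/\epsilon)$ measurements. Exhaustive search has the same guarantee for every $b^*$. We show that statistical query algorithms with polynomially many queries lose both the sample bound and the constant factor once a threshold is allowed, provided $d\ge4t^2$.

Without any noise, they need the accuracy of $\Omega(\frac t\epsilon\min\{\frac1\epsilon,\sqrt t\})$ samples. We give a polynomial time algorithm using $\tilde O(t/\epsilon^2)$ samples, which matches this bound for $t\ge\epsilon^{-2}$. With noise, and for $t$ large compared to $1/\nu$, they need the accuracy of $\tilde\Omega(t^2)$ samples to achieve error $o(\nu\log\frac1\nu)$. For every fixed $\epsilon$, we give polynomial time algorithms with error $O(\nu\log\frac1\nu)+\epsilon$ from $\tilde O(t)$ samples and error $O(\nu)+\epsilon$ from $\tilde O(t^2)$ samples.

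## 1. Introduction

In 1-bit compressed sensing, a $t$-sparse vector $w^*$ is observed through the signs of linear measurements. In learning theory the same task is called attribute-efficient learning of halfspaces. Awasthi et al. (2016) solved it in polynomial time for every isotropic log-concave measurement distribution. Under adversarial noise of rate $\nu$, their Theorem 11 gives error $O(\nu)+\epsilon$ from $\tilde O(t/\epsilon^3)$ measurements. Zhang (2018) and Shen (2021) reduced this to $\tilde O(t/\epsilon)$, which is optimal up to logarithms.

These results assume that the separating hyperplane passes through the mean of the distribution. The assumption fails when the quantizer has an offset or one class is rare. Statistically it is unnecessary. Sparse halfspaces with a threshold have VC dimension $O(t\log d)$, so empirical risk minimization still achieves $O(\nu)+\epsilon$ from $\tilde O(t/\epsilon)$ samples. We ask whether the efficient algorithms can be extended in the same way.

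**Our Results:** In the statistical query (SQ) model the answer is no, for two separate reasons. The oracle $\mathrm{VSTAT}(n)$ of this model estimates expectations as accurately as $n$ samples would. Error means the probability of disagreeing with the target, and the learner is not told the measurement distribution.

**Theorems 2 and 8 (informal).** *Suppose there is no noise, $d\ge4t^2$, and $t$ and $1/\epsilon$ exceed a constant. An SQ algorithm with $\mathrm{poly}(d)$ queries that learns $t$-sparse halfspaces with a threshold to error $\epsilon$, under all isotropic log-concave distributions, needs*
$$n=\Omega\Big(\frac t\epsilon\min\Big\{\frac1\epsilon,\sqrt t\Big\}\Big).$$
*Linear programming solves the problem with $\tilde O(t/\epsilon^2)$ samples.*

So a realizable problem with identity covariance has a polynomial gap between its statistical and SQ complexities. For $t\ge\epsilon^{-2}$, our two bounds agree up to logarithms.

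**Theorems 5 and 9 (informal).** *Suppose the noise rate $\nu$ is small, $t\ge1/\nu$ and $d\ge4t^2$. An SQ algorithm with $\mathrm{poly}(d)$ queries and error at most $\frac1{10}\nu\ln\frac1\nu$ needs $n=\Omega(t^2/\log^2\frac1\nu)$. For every fixed $\epsilon$, polynomial time suffices for error $O(\nu\log\frac1\nu)+\epsilon$ with $\tilde O(t)$ samples, and for error $O(\nu)+\epsilon$ with $\tilde O(t^2)$ samples.*

The second lower bound already holds for bounded (Massart) noise that flips each label with probability at most $2\sqrt\nu$. Both lower bounds allow arbitrary output classifiers, and in both the threshold is known and satisfies $|b^*|\le4$.

### 1.1. Techniques

**Corners.** Near its mean, an isotropic log-concave distribution is wide in every direction. Elsewhere it can have a corner of mass $\delta^2$ in which a hidden sparse direction $v$ has width only $\delta$. We let the target cut this corner obliquely. Predicting the label there requires $v$. However, first moments carry a squared signal of only $\delta^4$ about $v$, and second moments cost $t^2$ samples to use.

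**Skewed tails.** A log-concave distribution can end abruptly on one side and have an exponential tail on the other. Noise of mass $\nu$ in the tail then cancels the first moment of a class of mass about $\nu\log\frac1\nu$ at the abrupt end.

**Upper bounds.** Let $\lambda$ be the density of $w^*\cdot x$ at the threshold. All but an $\epsilon$ fraction of the points have margin $\Omega(\epsilon/\lambda)$. We show that an $\epsilon$-accurate halfspace is tilted from $w^*$ by $\tilde O(\min\{1,\epsilon/\lambda^2\})$. The ratio of tilt to margin governs the sample complexity, and it peaks at $\lambda=\sqrt\epsilon$, which is the corner above. Under noise, we show that one conditional moment detects error above $\nu\log\frac1\nu$, and two detect error above $O(\nu)$.

## 2. Related Work

For homogeneous sparse halfspaces, the bounded noise result of Awasthi et al. (2016) was improved by Zhang et al. (2020) and Zhang and Li (2021). Chen et al. (2026) prove information-theoretic lower bounds for approximately sparse signals. Our signals are exactly sparse.

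Thresholds have mostly been studied under the Gaussian distribution and without sparsity. There, error $O(\nu)+\epsilon$ is achievable in polynomial time (Diakonikolas et al., 2018). SQ lower bounds are known for reaching the optimal error under bounded noise (Diakonikolas et al., 2022) and under random noise (Diakonikolas et al., 2023). Those bounds need noise, and they do not exclude a constant factor approximation. We know of no earlier bound like Theorem 8 or 9 for sparse halfspaces under isotropic log-concave distributions.

**Sources of the techniques:** Lemma 10 is the correlation argument of Feldman et al. (2017), applied to the hidden sparse directions of Diakonikolas et al. (2017). The latter paper also cancels a mean with outliers to obtain a $t^2$ barrier for robust sparse mean estimation. Theorem 9 produces such a cancellation by changing only labels. Kelner et al. (2024) and Buhai et al. (2024) use a hidden sparse direction of low variance to make sparse regression hard for ill-conditioned Gaussian designs. Theorem 8 finds such a direction inside an isotropic distribution.

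Algorithm 1 adds a threshold and a margin to the linear program of Plan and Vershynin (2013). Algorithm 2 follows Diakonikolas et al. (2021) in extracting directions from the first two moments in a band.

## 3. Preliminaries

The target is $h^*(x)=\mathrm{sign}(w^*\cdot x-b^*)$, with $\|w^*\|_2=1$, $\|w^*\|_0\le t$ and $\mathrm{sign}(0)=1$. Examples $(x,y)$ are i.i.d., and $x$ is isotropic log-concave. The noise rate is $\nu=\Pr[y\ne h^*(x)]$, and $\mathrm{err}(h)=\Pr[h(x)\ne h^*(x)]$.

We write $c,C$ for positive absolute constants that may change between occurrences, and we assume $\epsilon\le c$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$. Let $\psi(a)=a\ln(e/a)$, which is increasing and concave on $[0,1]$.

Given a function $f(x,y)\in[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. An SQ algorithm accesses the distribution only through adaptive calls to this oracle. Our lower bounds concern this model, and our upper bounds count ordinary samples.

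**Lemma 1** *Let $x$ be isotropic log-concave and let $\zeta$ be its projection on a unit vector.*

1. *Orthogonal projections of $x$ are isotropic log-concave. Conditioning on a convex set preserves log-concavity.*
2. *The density of $\zeta$ is at most $1$, $\Pr[\zeta<0]\ge1/e$, and $\Pr[|\zeta|>s]\le e^{1-s}$. A planar projection has density at most $C$, and at least $c$ on the centered disc of radius $1/9$.*
3. *If $\Pr[A]\le a\le1$, then $\mathbb E[|\zeta|\mathbf 1_A]\le2\psi(a)$.*
4. *If $p=\min\{\Pr[\zeta<b],\Pr[\zeta\ge b]\}>0$, then $\mathbb E[\zeta\,\mathrm{sign}(\zeta-b)]\ge p/2$.*
5. *In Part 4, the density $\lambda$ of $\zeta$ at $b$ is at least $p/4$. Within distance $p/(3\lambda)$ of $b$, the density lies in $[\lambda/2,3\lambda/2]$.*
6. *If $\Pi$ is an orthogonal projection of rank at most $J$, then $\mathrm{Var}\,\|\Pi x\|_2^2\le CJ\ln(J+1)$.*

Parts 1 and 2 are from Lovász and Vempala (2007). Part 6 follows from the $O(\log(J+1))$ bound on the Poincaré constant in dimension $J$ (Klartag, 2023). Appendix A proves the rest.

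## 4. Learning with a Threshold in Absence of Noise

**Theorem 2** *Let $\nu=0$. Under every isotropic log-concave distribution, Algorithm 1 runs in time $\mathrm{poly}(d,1/\epsilon)$, uses $\tilde O(t/\epsilon^2)$ samples, and with probability $0.9$ has error $O(\epsilon\log\frac1\epsilon)$. Rescaling $\epsilon$ gives error $\epsilon$ within the same bounds.*

**Algorithm 1** SPARSE HALFSPACES WITH A THRESHOLD

1. Draw $m=\tilde O(t/\epsilon^2)$ examples and let $\hat\mu=\frac1m\sum_iy_ix_i$.
2. For each power of two $S\in[\epsilon,12/\epsilon]$, solve the following program if it is feasible:
$$\min_{w,b}\|w\|_1\quad\text{s.t.}\quad\hat\mu\cdot w=S,\qquad\frac1m\sum_i\big(1-y_i(w\cdot x_i-b)\big)_+\le2\epsilon.$$
3. Among these halfspaces and the two constant classifiers, return the one with fewest mistakes on $\tilde O(1/\epsilon^2)$ fresh examples.

**Proof Outline** Let $p$ be the mass of the smaller class of $h^*$, let $\lambda$ be the density of $w^*\cdot x$ at $b^*$, and let $L=\ln(1/\epsilon)$. The first lemma bounds the tilt of an accurate halfspace.

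**Lemma 3** *If $p\ge C\epsilon$ and $\mathrm{sign}(w\cdot x-b)$ has error at most $10\epsilon$, then the angle $\theta$ between $w$ and $w^*$ satisfies $\sin\theta\le C\epsilon L/\lambda^2$.*

The second is a standard margin bound, centered at $w^*$.

**Lemma 4** *Fix $W,\tau>0$ and let $m\ge C(1+W^2/\tau^2)\epsilon^{-1}\ln^5(md/\epsilon)$. With probability $0.98$, the following holds for all $(w,b)$ with $\|w-w^*\|_1\le W$. If at most $4\epsilon m$ examples have $y_i(w\cdot x_i-b)\le\tau/2$, then $\mathrm{sign}(w\cdot x-b)$ has error at most $10\epsilon$.*

We use these lemmas to find a radius $r$ such that candidate solutions within distance $r$ of $w^*$ are accurate, and accurate ones are within distance $r/2$. Convexity then keeps the optimum within distance $r$. Appendix B gives the details. ■

## 5. Learning with a Threshold in Presence of Adversarial Noise

Let $\psi_1=\psi$ and $\psi_2(a)=a$.

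**Theorem 5** *Let $j\in\{1,2\}$. Under every isotropic log-concave distribution and any noise of rate $\nu$, Algorithm 2 uses $t^j\,\mathrm{poly}(\log d,1/\epsilon)$ samples and time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$. With probability $0.9$ it returns a classifier, not necessarily a halfspace, of error $O(\psi_j(\nu)+\epsilon)$.*

Assume that $1/\epsilon$ is an integer. For a unit vector $w$, cut $\{|w\cdot x|\le1/\epsilon\}$ into *slabs* of width $\epsilon^7$. Let $\mathcal H_w$ be the set of classifiers that are constant on each slab and on each of the two remaining halfspaces. With $x_\perp=x-(w\cdot x)w$, define for each slab $K$
$$g_K=\mathrm{Cov}(y,x_\perp\mid K),\qquad M_K=\mathrm{Cov}(y,x_\perp x_\perp^\top\mid K).$$

**Algorithm 2** SEARCH WITH $j$ CONDITIONAL MOMENTS

The parameters $\gamma$, $s$ and $1/J$ are fixed powers of $\epsilon$, chosen in Appendix C.

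1. Let $U_0=\{e_1,-e_1\}$.
2. For $i=1,\dots,\lceil4/s^2\rceil+1$, draw a fresh sample. For each $w\in U_{i-1}$ and each slab $K$ of $w$, do the following, skipping infeasible programs.
   - (a) Find $g\perp w$ with $\|g\|_2\le\epsilon^{-5}$ that is entrywise within $\gamma/(4\sqrt t)$ of the empirical $g_K$. If $g\neq0$, make $g/\|g\|_2$ a candidate.
   - (b) If $j=2$, find a symmetric $M$ with $Mw=0$ that is entrywise within $\gamma/(4t)$ of the empirical $M_K$, and whose $J$ largest singular values sum to at most $J\gamma/4$. Make candidates of the unit eigenvectors belonging to the nonzero ones among these $J$ values.
   - (c) For each candidate $a$, add $(w\pm sa)/\sqrt{1+s^2}$ to $U_i$.
3. Return the member of $\bigcup_i\bigcup_{w\in U_i}\mathcal H_w$ with fewest mistakes on a fresh sample.

**Proof Outline** The two approximation factors come from a one-dimensional statement.

**Lemma 6** *Let $z\in\mathbb R$ be isotropic log-concave. Let $y$ differ from $\mathrm{sign}(z-b)$ with probability $\nu'$, and let $q$ be the mass of the smaller side of $b$. There is an absolute constant $C_0$ such that:*

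1. *If $q\ge C_0\psi(\nu')$, then $\mathrm{Cov}(y,z)\ge q/4$.*
2. *If $q\ge C_0\nu'$, then $8|\mathrm{Cov}(y,z)|+|\mathrm{Cov}(y,z^2)|\ge q$.*

Applied inside a slab, it shows that a poor direction can be improved.

**Lemma 7** *There is $\gamma=\mathrm{poly}(\epsilon)$ such that the following holds. Let $w$ be a unit vector with $w\cdot w^*\ge0$, and suppose every member of $\mathcal H_w$ has error above $C(\psi_j(\nu)+\epsilon)$. Then for some slab $K$ of mass at least $\epsilon^9$, either $|g_K\cdot w^*|\ge\gamma$, or $j=2$ and $|w^{*\top}M_Kw^*|\ge\gamma$.*

Sparsity lets us detect the first case with entrywise accuracy $\gamma/\sqrt t$, and the second with accuracy $\gamma/t$. Appendix C gives the details. ■

## 6. Lower Bounds

Say that an SQ algorithm *fails at error $\alpha$* on an instance if, for some valid oracle, its output has error above $\alpha$ with probability at least $1/2$. All instances below have an isotropic log-concave marginal and a $t$-sparse target with $|b^*|\le4$. The parameter $k$ is an integer.

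**Theorem 8 (No Noise)** *Let $d\ge4t^2$, $1\le k\le ct$ and $\epsilon\le c$. Every algorithm that makes at most $d^k$ queries to $\mathrm{VSTAT}(n)$ with*
$$n\le c\,\frac{t}{k\epsilon}\min\Big\{\frac1\epsilon,\sqrt{\frac tk}\Big\}$$
*fails at error $\epsilon$ on some noiseless instance.*

**Theorem 9 (Bounded Noise)** *Let $d\ge4t^2$, $\nu\le c$ and $C\ln\frac1\nu\le k\le t\sqrt\nu$. Every algorithm that makes at most $d^k$ queries to $\mathrm{VSTAT}(n)$ with $n\le ct^2/k^2$ fails at error $\frac1{10}\nu\ln\frac1\nu$ on some instance with noise rate $\nu$. In this instance each label is flipped with probability at most $2\sqrt\nu$.*

Both proofs start from a law of $(x_1,z,y)$ in which $(x_1,z)\in\mathbb R^2$ is isotropic log-concave. For a unit vector $v\in\mathbb R^{d-1}$, let $D_v$ be the law of $(x,y)$, where $x=(x_1,zv+G)$ and $G$ is an independent standard Gaussian on $v^\perp$. Then $x$ is isotropic log-concave. Let $D_0$ have the same law of $(x_1,y)$, with the other coordinates independent standard Gaussians.

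Writing $H_i$ for the orthonormal Hermite polynomials, put
$$I_i=\mathbb E\big[\mathbb E[H_i(z)\mid x_1,y]^2\big],\qquad\chi(a)=\sum_{i\ge1}I_ia^i,\qquad\rho=\frac{4k+1}{t-1}.$$

**Lemma 10** *Let $d\ge4t^2$ and $\rho<1$. Suppose that every classifier has $\Pr_{D_0}[h(x)\ne y]\ge e_0$, and that $\Gamma>0$ satisfies*
$$\chi(\rho)\le\Gamma,\qquad\chi(1)\le d^{k+1}\Gamma/8,\qquad16\Gamma<e_0.$$
*Consider any algorithm making at most $d^k$ queries to $\mathrm{VSTAT}(n)$ with $n\le1/(4\Gamma)$. There are a $(t-1)$-sparse $v$ and a valid oracle for $D_v$ such that, with probability at least $1/2$, its output has $\Pr_{D_v}[h(x)\ne y]>e_0/4$.*

For Theorem 8 we restrict a Gaussian weight in $z$ to the triangle $|z|\le r\le R$, and set $y=\mathrm{sign}(r-z/2-\delta)$. This gives
$$e_0=\Theta(\delta^2/R),\qquad I_1=O(\delta^4/R),\qquad\chi(1)=O(1/R).$$
For Theorem 9 we use a truncated exponential and arrange that $I_1=0$. Appendix D contains the proofs.

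The noiseless construction also resists low-degree tests. A learner would distinguish $D_v$ from $D_0$ with $O(1/\epsilon)$ extra samples, because every classifier errs with probability at least $4\epsilon$ under $D_0$.

**Proposition 11** *In the construction for Theorem 8, there is a prior on $(t-1)$-sparse $v$ with the following property. If $n$ satisfies the bound of that theorem, then every polynomial $F$ of degree at most $k$ in $n$ samples has*
$$\mathbb E_v\mathbb E_{D_v^n}[F]\le2\big(\mathbb E_{D_0^n}[F^2]\big)^{1/2}.$$

## 7. Conclusion

For SQ algorithms, the known guarantees for log-concave 1-bit compressed sensing depend on the hyperplane passing near the mean. A threshold costs a factor $1/\epsilon$ in sample size when $t\ge\epsilon^{-2}$. It also makes a constant factor approximation cost about $t^2$ samples.

We leave three questions open. The first is the noiseless complexity for $t<\epsilon^{-2}$. The second is whether Theorem 5 holds with time polynomial in $1/\epsilon$. The third is whether the gaps persist when the marginal is known, since our marginals depend on the hidden direction.

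## Appendix A. Properties of Log-concave Distributions

**Proof of Lemma 1, Parts 3–5** Part 3 follows from $\int_0^\infty\min\{a,e^{1-s}\}\,ds\le2\psi(a)$.

The expectation in Part 4 equals
$$2p(1-p)\big(\mathbb E[\zeta\mid\zeta\ge b]-\mathbb E[\zeta\mid\zeta<b]\big).$$
Since the density is at most $1$, a side of mass $a$ has its mean at distance at least $a/2$ from $b$. The difference of means is therefore at least $1/2$.

For Part 5, let $\iota(a)$ be the density at the $a$-quantile. This function is nonnegative and concave on $(0,1)$ (Bobkov, 1996). Its supremum is at least $1/\sqrt{12}$, because the variance is $1$. Concavity gives $\lambda\ge p/\sqrt{12}$. It also gives $\iota(a)\in[\lambda/2,3\lambda/2]$ whenever $|a-\Pr[\zeta<b]|\le p/2$. These quantiles extend at least $(p/2)/(3\lambda/2)$ to each side of $b$. ■

## Appendix B. Proofs of Section 4

**Proof of Lemma 3** Assume $\|w\|_2=1$ and $\sin\theta>0$. By negating both halfspaces, assume $b^*\le0$. Work in the plane spanned by $w$ and $w^*$, and put
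$$u(x)=w^*\cdot x-b^*,\qquad f(x)=w\cdot x-b,\qquad o=w^*/9.$$
Then $u(o)\ge1/9$. Both sides of $\{f=0\}$ have mass at least $\epsilon$, so $|b|\le1+L$ and $f(o)<2L$.

Let $\pi$ be the planar density. For $s\in[0,1/2]$, log-concavity and Lemma 1 give
$$\pi((1-s)x+so)\ge\pi(x)^{1-s}\pi(o)^s\ge c\,\pi(x).$$
The map $x\mapsto(1-s)x+so$ has Jacobian at least $1/4$. Hence there is an absolute $\kappa>0$ such that every measurable set $A$ satisfies
$$\Pr[(1-s)A+so]\ge\kappa\Pr[A].\tag{1}$$

Let $T=(40+20/\kappa)\epsilon/\lambda$. If $T>1/18$, then $\lambda=O(\epsilon)$ and the claim is trivial. Otherwise let $s=9T$. By Part 5 of Lemma 1, the strip $\{-T\le u<0\}$ has mass at least $(20+10/\kappa)\epsilon$. Split it into three parts.

- Where $f\ge0$, the halfspaces disagree. This part has mass at most $10\epsilon$.
- Where $f\le-4sL$, the image of a point under the map has $u\ge-T+s/9=0$ and $f<-2sL+2sL=0$. The halfspaces disagree on the image, so by (1) this part has mass at most $10\epsilon/\kappa$.
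- The rest lies in a parallelogram of area $4sLT/\sin\theta$, so its mass is at most $CLT^2/\sin\theta$.

Therefore $10\epsilon\le CLT^2/\sin\theta$, which is the claim. ■

**Proof of Lemma 4** Choose $B=O(\ln(md/\epsilon))$ with $\Pr[\|x\|_\infty>B]\le\epsilon/(100m)$. With probability $0.99$, all examples have $\|x_i\|_\infty\le B$.

We apply Maurey's sampling argument to $\Delta=w-w^*$. Let $\Delta'$ be the average of $N$ independent vectors, each equal to $\|\Delta\|_1\mathrm{sign}(\Delta_i)e_i$ with probability $|\Delta_i|/\|\Delta\|_1$. Take $N=O((1+W^2B^2/\tau^2)\ln(m/\epsilon))$. For each $x$ with $\|x\|_\infty\le B$, Hoeffding's inequality gives
$$\Pr\big[|(\Delta-\Delta')\cdot x|>\tau/4\big]\le\epsilon/(10m).$$
So some $N$-sparse $\Delta'$ has $|(\Delta-\Delta')\cdot x|\le\tau/4$ on every example and outside a set of mass $\epsilon$.

Let $A=\{(x,y):y((w^*+\Delta')\cdot x-b)\le\tau/4\}$. Its empirical mass is at most $4\epsilon$, and the error of $(w,b)$ is at most $\Pr[A]+\epsilon$. Sets of this form have VC dimension $V=O(N\log d)$. By the relative VC bound (Vapnik, 1998), with probability $0.99$ each has mass at most twice its empirical mass plus $O(V\log m/m)$. The last term is at most $\epsilon$, so $\Pr[A]\le9\epsilon$. ■

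**Proof of Theorem 2** With probability $0.99$, Step 3 loses at most $\epsilon$. If $p\le C\epsilon L$, a constant classifier suffices. So assume $p\ge C\epsilon L$ for a large $C$.

Let $\mu=\mathbb E[yx]$. Since $\mathbb Ex=0$, Lemma 1 gives $\mu\cdot w^*\ge p/2$ and $\|\mu\|_2\le4\psi(p)=O(pL)$. By the Bernstein and Chernoff bounds, with probability $0.98$,
$$\|\hat\mu-\mu\|_\infty\le\epsilon/\sqrt t,\qquad\#\{i:|w^*\cdot x_i-b^*|<\epsilon/(3\lambda)\}\le2\epsilon m.\tag{2}$$

Then $\hat\mu\cdot w^*\in[p/4,2]$, and we also have $\lambda\in[p/4,1]$. So for some $S$ in Step 2, the number $\tau'=\hat\mu\cdot w^*/S$ lies in $[\epsilon/(6\lambda),\epsilon/(3\lambda)]$. Multiply the variables of that program by $\tau'$. Its constraints become
$$\hat\mu\cdot w=\hat\mu\cdot w^*,\qquad\frac1m\sum_i\big(1-y_i(w\cdot x_i-b)/\tau'\big)_+\le2\epsilon.$$
By (2), $(w^*,b^*)$ is feasible. Let $\mathcal F$ be the convex set of feasible points with $\|w\|_1\le\|w^*\|_1$. It contains the optimum. On $\mathcal F$, the vector $\Delta=w-w^*$ has at least half its $\ell_1$ norm on the support of $w^*$, so
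$$\|\Delta\|_1\le2\sqrt t\,\|\Delta\|_2.\tag{3}$$

*Accurate points are close.* Let $(w,b)\in\mathcal F$ have error at most $10\epsilon$. By Parts 3 and 4 of Lemma 1,
$$\mu\cdot w/\|w\|_2\ge(p-10\epsilon)/2-4\psi(10\epsilon)\ge p/3.$$
By (2), $\mu\cdot w\le\mu\cdot w^*+2\epsilon=O(pL)$. Hence $\|w\|_2=O(L)$.

Write $\Delta=aw^*+\Delta_\perp$ with $\Delta_\perp\perp w^*$, so that $\|\Delta_\perp\|_2=O(L\sin\theta)$. Since $\hat\mu\cdot\Delta=0$, (2) and (3) give $|\mu\cdot\Delta|\le2\epsilon\|\Delta\|_2$. Thus
$$|a|\,p/2\le2\epsilon(|a|+\|\Delta_\perp\|_2)+O(pL)\|\Delta_\perp\|_2,$$
and $|a|=O(L)\|\Delta_\perp\|_2$. Using $\sin\theta\le\sqrt{\sin\theta}$ and Lemma 3,
$$\|\Delta\|_2\le CL^{5/2}\sqrt\epsilon/\lambda=:r/2.$$

*Close points are accurate.* Apply Lemma 4 with $W=2\sqrt t\,r$ and $\tau=\epsilon/(6\lambda)\le\tau'$. Here $W^2/\tau^2=O(tL^5/\epsilon)$, so $m=\tilde O(t/\epsilon^2)$ suffices. A feasible point has margin at most $\tau/2$ on at most $4\epsilon m$ examples. So by (3), every point of $\mathcal F$ with $\|\Delta\|_2\le r$ has error at most $10\epsilon$.

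It follows that no point of $\mathcal F$ has $\|\Delta\|_2=r$. Since $\mathcal F$ is convex and contains $(w^*,b^*)$, all its points have $\|\Delta\|_2<r$. In particular the optimum has error at most $10\epsilon$. ■

## Appendix C. Proofs of Section 5

**Proof of Lemma 6** Lemma 1 gives $\mathrm{Cov}(y,z)\ge q/2-4\psi(\nu')$, which proves Part 1. For large $C_0$, it also proves Part 2 when $q\ge0.1$.

If $q<0.1$, assume by symmetry that the smaller side is $\{z<b\}$. By Part 2 of Lemma 1, $b\le0.1-1/e<-1/4$. The polynomial $P(z)=z^2-8z-1$ has mean zero. It is at least $1$ on $\{z<b\}$ and at least $-17$ everywhere. Hence
$$-\mathrm{Cov}(y,P(z))=2\,\mathbb E[P(z)\mathbf 1_{y=-1}]\ge2(q-\nu'-17\nu')\ge q.\qquad■$$

**Proof of Lemma 7** Write $w^*\cdot x=\cos\theta\,(w\cdot x)+\sin\theta\,z$, where $z$ is the projection of $x$ on a unit vector orthogonal to $w$.

Suppose $\sin\theta<\epsilon^2$. Then $\|w-w^*\|_2\le2\epsilon^2$. By Chebyshev's inequality and the density bound, $\mathrm{sign}(w\cdot x-b^*)$ has error $O(\epsilon)$, and so does some member of $\mathcal H_w$. This contradicts the hypothesis, so $\sin\theta\ge\epsilon^2$.

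Conditionally on a cell $K$ of the partition, let $q_K$ be the mass of the smaller class of $h^*$, and let $\nu_K$ be the noise rate. The best error in $\mathcal H_w$ is $\sum_K\Pr[K]q_K$. The two unbounded cells and the slabs of mass below $\epsilon^9$ have total mass $O(\epsilon)$. Concavity gives $\sum_K\Pr[K]\psi_j(\nu_K)\le\psi_j(\nu)$. So some slab of mass at least $\epsilon^9$ has
$$q_K\ge C_0\psi_j(\nu_K)+2\epsilon.$$

Condition on this slab. Then $z$ is log-concave with density at most $C\epsilon^7/\epsilon^9$. Its standard deviation is thus at least $c\epsilon^2$, and its mean is at most $\Pr[K]^{-1/2}\le\epsilon^{-5}$ in absolute value.

On $K$, the target agrees with a threshold function of $z$, unless $z$ lies in a fixed interval of length $\epsilon^7/\sin\theta$. That event has conditional probability at most $C\epsilon^3\le\epsilon^2$. This threshold function therefore has $q\ge q_K-\epsilon^2$ and $\nu'\le\nu_K+\epsilon^2$. Since $\psi_j$ is subadditive, $q\ge C_0\psi_j(\nu')+\epsilon$.

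Apply Lemma 6 to the standardized $z$, and undo the standardization. We find that $|\mathrm{Cov}(y,z\mid K)|\ge\mathrm{poly}(\epsilon)$, or that $j=2$ and $|\mathrm{Cov}(y,z^2\mid K)|\ge\mathrm{poly}(\epsilon)$. The lemma follows because $w^*\cdot x_\perp=\sin\theta\,z$. ■

**Proof of Theorem 5** Take $\gamma$ from Lemma 7, and let $w\in U_{i-1}$ and $K$ be as in that lemma. For every function $F$ of $x$,
$$|\mathrm{Cov}(y,F\mid K)|\le(\mathrm{Var}\,F/\Pr[K])^{1/2}.$$
Hence $\|g_K\|_2\le\epsilon^{-5}$.

The sum of the $J$ largest singular values of $M_K$ equals $\mathrm{tr}(\Pi_+M_K)-\mathrm{tr}(\Pi_-M_K)$, for projections $\Pi_\pm$ of rank at most $J$ that annihilate $w$. Each trace is $\mathrm{Cov}(y,\|\Pi_\pm x\|_2^2\mid K)$. By Part 6 of Lemma 1, the sum is at most $C\epsilon^{-5}\sqrt{J\ln(J+1)}$. Choose $J=\mathrm{poly}(1/\epsilon)$ so that this is at most $J\gamma/4$.

The coordinates of $x_\perp$ have exponential tails, and $\Pr[K]\ge\epsilon^9$. By truncation and Hoeffding's inequality, $t^j\mathrm{poly}(\log d,1/\epsilon)$ fresh samples estimate $g_K$ to entrywise accuracy $\gamma/(4\sqrt t)$. For $j=2$ they also estimate $M_K$ to accuracy $\gamma/(4t)$. The failure probability can be made any fixed power of $\epsilon$. The convex programs in Step 2 are then feasible.

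Since $\|w^*\|_1\le\sqrt t$, one of two cases holds.

- We have $|g\cdot w^*|\ge\gamma/2$. Then the candidate $a=g/\|g\|_2$ has $|a\cdot w^*|\ge\gamma\epsilon^5/2$.
- We have $|w^{*\top}Mw^*|\ge\gamma/2$. Eigenvalues outside the top $J$ have magnitude at most $\gamma/4$, so the top $J$ contribute at least $\gamma/4$. Their magnitudes sum to at most $J\gamma/4$, so some candidate has $(a\cdot w^*)^2\ge1/J$.

Choose $s\le\min\{\gamma\epsilon^5/2,J^{-1/2}\}$. Candidates are orthogonal to $w$, so some $w'\in U_i$ has
$$w'\cdot w^*\ge\frac{w\cdot w^*+s^2}{\sqrt{1+s^2}}\ge w\cdot w^*+\frac{s^2}4.$$

Start from a member of $U_0$ with $w\cdot w^*\ge0$ and repeat this step. We need accurate estimates for only one pair $(w,K)$ per round. The inner product cannot exceed $1$, so we reach a $w$ for which $\mathcal H_w$ contains a classifier of error $O(\psi_j(\nu)+\epsilon)$.

Step 3 searches $2^{\mathrm{poly}(1/\epsilon)}$ classifiers. With $\mathrm{poly}(1/\epsilon)$ samples, it loses at most $2\nu+\epsilon$ in error. ■

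## Appendix D. Proofs of the Lower Bounds

**Proof of Lemma 10** Choose a prime $Q\in[\sqrt d,2\sqrt d]$. As $d\ge4t^2$, we can fit $t-1\le Q$ disjoint blocks of $Q$ coordinates into $\mathbb R^{d-1}$. Each polynomial over $\mathbb F_Q$ of degree at most $4k+1$ selects one coordinate per block, through its values at $t-1$ fixed points. Let $v$ be the normalized indicator of these coordinates. This gives $N\ge d^{2k+1}$ unit vectors with pairwise inner products in $[0,\rho]$.

Write $x=(x_1,x')$. The likelihood ratio of $D_v$ to $D_0$ is $1+\ell_v$, where
$$\ell_v=\sum_{i\ge1}\mathbb E[H_i(z)\mid x_1,y]\,H_i(v\cdot x').$$
Under $D_0$ we have $\mathbb E[H_i(v\cdot x')H_{i'}(v'\cdot x')]=\mathbf 1_{i=i'}(v\cdot v')^i$. Hence $\mathbb E_{D_0}[\ell_v\ell_{v'}]=\chi(v\cdot v')$.

We may take $n=1/(4\Gamma)$. Fix a query $f$ with mean $p_0$ under $D_0$ and $p_v$ under $D_v$. Call $v$ *bad* if $p_0$ is not a valid answer for $D_v$. If $p_0\in\{0,1\}$, no $v$ is bad. Otherwise, a bad $v$ satisfies
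$$p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|\le2n(p_v-p_0)^2.$$
Let $A$ be a set of bad vectors on which $p_v-p_0$ has one sign. By Cauchy–Schwarz,
$$|A|^2\,\frac{p_0(1-p_0)}{2n}\le\Big(\mathbb E_{D_0}\Big[(f-p_0)\sum_{v\in A}\ell_v\Big]\Big)^2\le p_0(1-p_0)\big(|A|\chi(1)+|A|^2\Gamma\big).$$
So $|A|\le\chi(1)/\Gamma$, and each query has at most $d^{k+1}/4$ bad vectors.

Let the oracle answer $p_0$ whenever this is valid. Fix the coins of the algorithm, and run it with the answers $p_0$ to get an output $h$. Add the query $\mathbf 1[h(x)\ne y]$. At most $(d^k+1)d^{k+1}/4\le N/2$ vectors are bad for some query. For any other $v$, the algorithm outputs $h$ on $D_v$, and the last query gives
$$e_0\le p_v+1/n+\sqrt{p_v/n}\le2p_v+8\Gamma.$$
Thus $p_v>e_0/4$. Averaging over the coins gives the required $v$. ■

### D.1. A Corner

**Proof of Theorem 8** Let $R\ge20$ and $0<\delta\le1$. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$, where $1\le\sigma^2\le1+2/R$. Give $(r,z)$ the log-concave density
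$$\varphi_\sigma(z)\,\mathbf 1[|z|\le r\le R]/Z,\qquad Z=\int(R-|z|)_+\,\varphi_\sigma(z)\,dz\in[R-1,R].$$

*Isotropy.* By symmetry, $z$ has mean zero and is uncorrelated with $r$. At $\sigma=1$ its variance is at most $1$, because the weight $(R-|z|)_+$ decreases in $|z|$. At $\sigma^2=1+2/R$ its variance is at least $(R\sigma^2-1.6\sigma^3)/R\ge1$. Choose $\sigma$ so that the variance is $1$, and let $x_1$ be the standardization of $r$.

*Labels.* Let $y=\mathrm{sign}(r-z/2-\delta)$. Under $D_v$ this is a $t$-sparse halfspace whose threshold does not depend on $v$. The density of $r$ is at most $1/(R-1)$, so its standard deviation is at least $(R-1)/\sqrt{12}$. Hence $|b^*|\le4$.

*Error under $D_0$.* For $r\in[5\delta/6,7\delta/6]$, each label occupies an interval of values of $z$ of length at least $\delta/2$, on which $\varphi_\sigma\ge c$. Under $D_0$, only $r$ is informative about $y$. So we may take $e_0=c_0\delta^2/R$ for an absolute $c_0>0$.

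*First moment.* For $r\ge2\delta$, the label is $+1$ and $z$ is conditionally symmetric. For $r<2\delta$, we have $|z|\le2\delta$. Therefore
$$I_1\le4\delta^2\Pr[r<2\delta]=O(\delta^4/R).$$

*All moments.* Let $A_{r,y}$ be the interval of values of $z$ compatible with $(r,y)$. By Parseval's identity,
$$1+\chi(1)=\frac1Z\int_0^R\sum_{y:\,A_{r,y}\ne\emptyset}\frac{\int_{A_{r,y}}\varphi_\sigma^2/\varphi_1}{\int_{A_{r,y}}\varphi_\sigma}\,dr.$$
Each ratio is a $\varphi_\sigma$-average of $\varphi_\sigma/\varphi_1$. This function increases in $|z|$ and is at most $e^{z^2/R}$. For $r<2\delta$ there are at most two ratios, each at most $2$. For $r\ge2\delta$ the only interval is $[-r,r]$, and its ratio is at most
$$\int_{\mathbb R}\varphi_\sigma^2/\varphi_1=\big(1-(\sigma^2-1)^2\big)^{-1/2}\le1+4/R^2.$$
So $1+\chi(1)\le(R+4/R+8)/(R-1)$. Fix an absolute $C_1$ with $I_1\le C_1\delta^4/R$ and $\chi(1)\le C_1/R$.

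*Parameters.* Take
$$\delta^2=\max\{80\epsilon/c_0,\sqrt\rho\},\qquad R=\frac{c_0\delta^2}{4\epsilon},\qquad\Gamma=\frac{2C_1\delta^4\rho}R.$$
Then $\delta\le1$, $R\ge20$ and $e_0=4\epsilon$. Since $\rho\le\delta^4$,
$$\chi(\rho)\le I_1\rho+\chi(1)\rho^2\le\Gamma,\qquad\frac{\chi(1)}\Gamma\le\frac1{2\rho^2}\le\frac d8.$$
Also $\Gamma/e_0=O(\rho)<1/16$, as $k\le ct$. Lemma 10 now applies for all
$$n\le\frac1{4\Gamma}=\Theta\Big(\frac1{\epsilon\delta^2\rho}\Big)=\Theta\Big(\frac t{k\epsilon}\min\Big\{\frac1\epsilon,\sqrt{\frac tk}\Big\}\Big).\qquad■$$

**Proof of Proposition 11** Let $v$ select an independent uniform coordinate in each block. Two independent draws share $X\sim\mathrm{Bin}(t-1,1/Q)$ coordinates. The bounds on $I_1$ and $\chi(1)$ give $\chi(v\cdot v')\le\Gamma\max\{1,X/k\}^2$.

Following Brennan et al. (2021), expand the likelihood ratio $\mathbb E_v\prod_i(1+\ell_v(x_i,y_i))$ over subsets of the samples. The terms are mutually orthogonal under $D_0^n$, and those involving more than $k$ samples are orthogonal to $F$. The remaining terms have squared norm
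$$\sum_{i\le k}\binom ni\mathbb E[\chi(v\cdot v')^i]\le e^{n\Gamma}\,\mathbb E\big[\max\{1,X/k\}^{2k}\big]\le e^{1/4}\,\mathbb E[e^X]\le e^{5/4}<4.$$
Here we used $2k\ln(X/k)\le X$ and $(t-1)/Q\le1/2$. Cauchy–Schwarz completes the proof. ■

### D.2. A Skewed Tail

**Proof of Theorem 9** Let $\Lambda=\frac12\ln\frac1\nu$, and let $\xi$ have density proportional to $e^{-\xi}$ on $[0,\Lambda+1]$. For small $\nu$, its mean $\bar\xi$ and its standard deviation lie in $[1/2,1]$. Let $z$ be its standardization, so that $|z|\le2\Lambda+2$. Let $x_1$ be a standard Gaussian independent of everything else.

*Labels.* The clean label is $\mathrm{sign}(\xi-a)$. On $\{\xi\ge\Lambda\}$, flip it with probability $\eta=\nu/\Pr[\xi\ge\Lambda]\le2\sqrt\nu$. The noise rate is then $\nu$. Choose $a\in(0,\bar\xi/2)$ so that
$$\mathbb E[(\bar\xi-\xi)\mathbf 1_{\xi<a}]=\eta\,\mathbb E[(\xi-\bar\xi)\mathbf 1_{\xi\ge\Lambda}].\tag{4}$$
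The right side lies in $[\nu(\Lambda-1),\nu(\Lambda+1)]$, so $a$ exists by continuity when $\nu$ is small. The threshold satisfies $|b^*|\le2$.

On $\{\xi<a\}$ we have $1/4\le\bar\xi-\xi\le1$. So (4) gives
$$\nu(\Lambda-1)\le\Pr[\xi<a]\le4\nu(\Lambda+1).$$
Hence $\nu\Lambda\le\Pr[y=-1]\le1/2$. Under $D_0$ the label is independent of $x$, so we may take $e_0=\nu\Lambda$.

*Moments.* Equation (4) says that $\mathbb E[z\mid y]=0$, so $I_1=0$. For a standard Gaussian $G$, we have $\sqrt{i!}\,H_i(z)=\mathbb E_G(z+\sqrt{-1}\,G)^i$. This gives
$$H_i(z)^2\le(|z|+\sqrt i)^{2i}/i!\le\big(3(1+|z|)^2\big)^i.$$
Since $\mathbb E(1+|z|)^4=O(1)$, we get $I_i\le C\big(3(2\Lambda+3)^2\big)^{i-2}$ for $i\ge2$. Moreover $\rho\le10k/t\le10\sqrt\nu$, so $3(2\Lambda+3)^2\rho\le1/2$. Summing the series gives $\chi(\rho)\le\Gamma:=C_2\rho^2$ for an absolute $C_2\ge1$.

The density of $z$ is at most $1$, so Parseval's identity gives
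$$1+\chi(1)\le2/\varphi_1(2\Lambda+2)=e^{O(\ln^2(1/\nu))}.$$
This is at most $d^k$, because $d\ge1/\nu$ and $k\ge C\ln\frac1\nu$. Since $\Gamma\ge25/t^2\ge8/d$, we obtain $\chi(1)\le d^{k+1}\Gamma/8$. Finally, $16\Gamma=O(\nu)<e_0$ for small $\nu$.

Lemma 10 applies for $n\le1/(4\Gamma)=\Theta(t^2/k^2)$. With probability at least $1/2$, the output has $\Pr[h(x)\ne y]>\nu\Lambda/4$. In that case
$$\mathrm{err}(h)>\nu\Lambda/4-\nu\ge\tfrac1{10}\,\nu\ln\tfrac1\nu.\qquad■$$
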